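\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[Concentration of maps into finite-dimensional spaces]
{Concentration of maps from nonnegatively curved manifolds into arbitrary finite-dimensional spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $M$ be a closed connected Riemannian manifold of nonnegative sectional curvature. We prove that every $1$-Lipschitz map from $M$ to any metric space of covering dimension $m\geq 1$ concentrates exponentially around a point at the scale $m/\sqrt{\lambda_1(M)}$. The constants do not depend on the dimension of $M$, and the order in $m$ is sharp. Behind this is a waist inequality: if the concentration function of $M$ is at most $e^{-m}$ at $R$, then every continuous map from $M$ to $\R^m$ has a fiber whose $20R$-neighbourhood contains half of the volume.
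\end{abstract}

\maketitle

\section{Introduction and statement of the main result}

This paper concerns the passage from concentration of functions to concentration of maps, when nothing is known about the target except its dimension. Throughout, $M$ is a closed connected Riemannian manifold of dimension $n\geq 2$, $\mu$ is its volume measure with total mass one, and $\lambda_1=\lambda_1(M)$ is the first positive eigenvalue of $-\Delta$. The letter $m$ denotes a positive integer. We write $A_r$ for the open $r$-neighbourhood of a set $A$. The \emph{concentration function} of $M$ is
\[
 \alpha_M(r):=\sup\{\mu(M\setminus A_r)\mid A\subset M \text{ Borel},\ \mu(A)\geq 1/2\}.
\]
By a theorem of M. Gromov and V. Milman (\cite{GM}, \cite[Theorem 3.1]{Ledoux}),
\begin{equation}\label{GMineq}
 \alpha_M(r)\leq e^{-\sqrt{\lambda_1}\,r/3}.
\end{equation}

For a $1$-Lipschitz map $f$ from $M$ to an $m$-dimensional Hadamard manifold, with center of mass $y$, Gromov \cite[Section $3\frac12.41$]{GromovBook} showed that
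\begin{equation}\label{gromov}
 \mu(\{x\in M\mid d(f(x),y)\geq r\})\leq m/(\lambda_1r^2).
\end{equation}
K. Funano \cite{Funano}, using a method of M. Ledoux and K. Oleszkiewicz \cite{LO}, showed that exponential and Gaussian bounds on $\alpha_M$ are inherited by such maps. Both results linearize the target by the inverse of the exponential map. Another approach assumes a doubling condition on the target \cite{FunanoDoubling}.

If the target is an arbitrary $m$-dimensional space, then some assumption on $M$ is needed (Remark \ref{need}). For the round sphere, concentration follows from Gromov's waist theorem \cite{GromovWaist,Memarian}: every continuous map to $\R^m$ has a fiber whose neighbourhoods are as large as those of an equator of codimension $m$. Its proof uses convex partitions of the sphere. We shall show that under a curvature assumption, concentration of functions already implies a waist inequality.

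We need one definition. Let $\kappa\geq0$, and let $K$ denote the sectional curvature. We say that $M$ satisfies the \emph{condition $C(m,\kappa)$} if
\[
 \sum_{i=1}^{k}K(v,e_i)\geq-\kappa
 \qquad\text{for all orthonormal } v,e_1,\dots,e_k \text{ with } k\geq n-m.
\]
Thus $C(1,\kappa)$ means $\Ric\geq-\kappa$. For $m<n$, the condition $C(m,0)$ means that the $(n-m)$-th intermediate Ricci curvature is nonnegative. If $K\geq0$, then $C(m,0)$ holds for every $m$. We can now state the main theorem.

\begin{thm}\label{main}
Every continuous map $f:M\to\R^m$ has a non-empty fiber $F$ with the following property. Let $D$ be as in $(1)$ or $(2)$.
\begin{enumerate}
\item[$(1)$] $M$ satisfies $C(m,0)$, and $D=20R$ for some $R>0$ with $\alpha_M(R)\leq e^{-m}$.
\item[$(2)$] $M$ satisfies $C(m,\kappa)$ with $\lambda_1\geq320\,m\kappa$, and $D=8m/\sqrt{\lambda_1}$.
\end{enumerate}
Then $\mu(F_D)\geq1/2$, and
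\begin{align}
 \mu(M\setminus F_{D+r})&\leq\alpha_M(r)&&\text{for all } r>0,\label{large}\\
 \mu(F_r)&\geq\frac12\Big(\frac{r}{4D}\Big)^m&&\text{for all } 0<r\leq D.\label{small}
\end{align}
\end{thm}

None of the constants depends on $n$. For Lipschitz maps the theorem has the following consequence.

\begin{cor}\label{lip}
Let $M$ have nonnegative sectional curvature, or more generally satisfy $C(2m+1,0)$. Let $Y$ be any metric space of covering dimension at most $m$, and let $f:M\to Y$ be $1$-Lipschitz. Then there is a point $y\in Y$ for which $(1)$ and $(2)$ hold.
\begin{enumerate}
\item[$(1)$] For all $r>0$,
\[
 \mu\Big(\Big\{x\in M\;\Big|\; d(f(x),y)\geq\frac{8(2m+1)}{\sqrt{\lambda_1}}+r\Big\}\Big)\leq e^{-\sqrt{\lambda_1}\,r/3}.
\]
\item[$(2)$] If $\alpha_M(R)\leq e^{-2m-1}$, then for all $r>0$,
\[
 \mu(\{x\in M\mid d(f(x),y)\geq20R+r\})\leq\alpha_M(r).
\]
In particular, if $\alpha_M(r)\leq Ce^{-cr^p}$ for all $r>0$, where $C\geq1$ and $c,p>0$, then one can take $R=((2m+1+\log C)/c)^{1/p}$.
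\end{enumerate}
\end{cor}

By $(2)$, every L\'evy family of closed nonnegatively curved manifolds concentrates in all targets of bounded dimension. For $p=2$ the radius is of order $\sqrt{m/c}$, as it is for Hadamard targets in \cite{Funano}. By $(1)$, the inequality \eqref{gromov} holds for these manifolds and all $m$-dimensional targets, with $m$ replaced by a constant times $m^2$. This change is necessary, even when $M$ is a flat torus and $Y$ is a CAT(0) space. The same tori show that the orders in Theorem \ref{main} are optimal (Remarks \ref{sharp} and \ref{cat}).

We describe the closest earlier results known to us. The waist theorem was extended to manifold targets in \cite{KV}, and there are versions for Gaussian measures \cite{GromovWaist,AK} and convex bodies \cite{Klartag}. On curved manifolds, lower bounds for the \emph{volume} of a fiber have been obtained by combining min-max theory with comparison for minimal varieties. See \cite{MemarianPositive} for positive curvature, and see \cite{FL}, where M. Fraczyk and B. Lowe play the growth of minimal varieties in locally symmetric spaces against a spectral gap. A fiber of large volume may still lie far from most of $M$, so such bounds do not by themselves give concentration of maps. In codimension one, E. Milman \cite{Milman} proved that concentration implies isoperimetry when $\Ric\geq0$. Theorem \ref{main} $(1)$ is a counterpart of his theorem in higher codimension.

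The proof has three steps. First we show, with no curvature assumption, that some fiber of $f$ never disappears under a weak mean curvature flow of codimension $m$. Next we let $\beta(r)$ be the infimum of $\mu(F_r)$ over all sets $F$ with this property, and prove that $\beta$ satisfies an inequality of Bishop--Gromov type with the exponent $m$ in place of $n$. Finally, concentration forces $\beta$ to grow exponentially as long as it is small, and we compare the two rates. The weak flows are a variant of those of L. Ambrosio and H. M. Soner \cite{AS}. We construct them by T. Ilmanen's elliptic regularization \cite{Ilmanen}, applied to the graph of $f$. The comparison in the second step is a parabolic form of that of E. Heintze and H. Karcher \cite{HK}.

\section{Preliminaries}

\subsection{Growth of neighbourhoods}
We need two known estimates, and we include proofs in order to fix the constants. The first is the argument of Gromov and Milman.

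\begin{lem}[cf.~\cite{GM}]\label{growth1}
Let $\lambda>0$ and $0<\theta\leq1/2$. Assume that
\begin{equation}\label{FK}
 \int_M|\nabla g|^2\,d\mu\geq\frac{\lambda}{2}\int_Mg^2\,d\mu
\end{equation}
for every Lipschitz function $g$ with $\mu(\{g\neq0\})\leq\theta$. Then, for $r=4m/\sqrt\lambda$,
\begin{equation}\label{growth}
 \mu(A_r)\geq\min\{\theta,\,9^m\mu(A)\}\qquad\text{for every open }A\subset M.
\end{equation}
The assumption holds for $\lambda=\lambda_1$ and $\theta=1/2$.
\end{lem}

\begin{proof}
Put $\tau:=2/\sqrt\lambda$. If $\mu(A_\tau)\leq\theta$, then \eqref{FK} for $g=\max\{1-d(\cdot,A)/\tau,0\}$ gives
\[
 \frac\lambda2\,\mu(A)\leq\frac\lambda4\,(\mu(A_\tau)-\mu(A)),
\]
that is, $\mu(A_\tau)\geq3\mu(A)$. Repeating this $2m$ times gives \eqref{growth}. If $\mu(\{g\neq0\})\leq1/2$, then $(\int g\,d\mu)^2\leq\frac12\int g^2d\mu$. The last assertion thus follows from the Poincar\'e inequality.
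\end{proof}

The second estimate is E. Milman's argument. Let $I$ be the isoperimetric profile of $(M,\mu)$. If $\Ric\geq0$, then the following facts are standard (see \cite[Appendix C]{GromovBook}, \cite{Bayle}, \cite{Milman}). The function $I$ is concave on $[0,1]$ and $I(0)=0$. For each $\theta\in(0,1)$ there is an isoperimetric region $\Omega$ of measure $\theta$. The regular part of its boundary has constant mean curvature $h_0$, which is at most the left derivative of $I$ at $\theta$. Finally, the Heintze--Karcher inequality gives
\begin{equation}\label{HKineq}
 \mu(\Omega_r)\leq\theta+I(\theta)\int_0^re^{h_0\tau}\,d\tau .
\end{equation}

\begin{lem}[cf.~\cite{Milman}]\label{growth2}
Assume that $\Ric\geq0$ and $\alpha_M(R)\leq e^{-m}$, and put $\theta:=e^{-m/4}/2$. Then $\mu(A_R)>1/2$ whenever $\mu(A)\geq\theta$, and \eqref{growth} holds for $r=9R$.
\end{lem}

\begin{proof}
If $\mu(A_R)\leq1/2$, then $B:=M\setminus A_R$ has measure at least $1/2$ and $A\cap B_R=\emptyset$. Hence $\mu(A)\leq e^{-m}<\theta$. This proves the first assertion.

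Put $h:=I(\theta)/\theta$. Concavity gives $h_0\leq h$. By the first assertion and \eqref{HKineq}, we have $1/2<\mu(\Omega_R)\leq\theta e^{hR}$, so that $h\geq m/(4R)$. Concavity also gives $I(w)\geq hw$ for $w\leq\theta$. The nondecreasing function $V(r):=\mu(A_r)$ satisfies $V'\geq I(V)$ almost everywhere. Therefore $\mu(A_r)\geq\min\{\theta,e^{hr}\mu(A)\}$. It remains to note that $e^{9/4}>9$.
\end{proof}

\subsection{Weak flows of closed sets}
For $p\in M$, let $\A_p$ be the compact set of all symmetric endomorphisms $A$ of $T_pM$ such that
\[
 0\leq A\leq \mathrm{Id}\qquad\text{and}\qquad\tr A\geq n-m.
\]
For $v\in T_pM$, put $R_v:=R(\cdot,v)v$, where $R$ is the curvature tensor. The condition $C(m,\kappa)$ implies that
\begin{equation}\label{curv}
 \tr R_v\geq-\kappa|v|^2,\qquad\text{and}\qquad \tr(AR_v)\geq-\kappa|v|^2\quad\text{if }A\in\A_p,\ Av=0.
\end{equation}
Indeed, the vertices of the polytope $\{a\in[0,1]^{n-1}\mid\sum a_i\geq n-m\}$ have coordinates $0$ or $1$. For $v\neq0$, such an $A$ is therefore a convex combination of orthogonal projections onto subspaces of $v^\perp$ of dimension at least $n-m$.

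Below, $s$ denotes time. The symbols $\nabla$, $\nabla^2$ and $\Delta$ always refer to the variable in $M$.

\begin{dfn}
A closed set $\K\subset M\times[0,\infty)$ is an \emph{$m$-flow} if the following holds. Whenever $\varphi$ is smooth near a point $(p,s)\in\K$ with $s>0$, and $\varphi|_{\K}$ has a local maximum there, there exists $A\in\A_p$ such that at this point
\begin{equation}\label{visc}
 \tr(A\nabla^2\varphi)\leq\partial_s\varphi.
\end{equation}
We put $\K(s):=\{x\in M\mid(x,s)\in\K\}$. A compact set $F\subset M$ is \emph{$m$-persistent} if there is an $m$-flow with $\K(0)\subset F$ and $\K(s)\neq\emptyset$ for all $s\geq0$.
\end{dfn}

A submanifold of codimension $m$ moving by mean curvature is an example of an $m$-flow. Shifting time, we see that the slices $\K(s)$ of a flow which is never empty are again $m$-persistent. In checking \eqref{visc} one may assume that the maximum is strict, by subtracting a function which vanishes to fourth order.

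\begin{lem}\label{basic}
Let $\K$ be an $m$-flow.
\begin{enumerate}
\item[$(1)$] In \eqref{visc} one can choose $A$ with $A\nabla\varphi=0$.
\item[$(2)$] If $\K(s_1)\neq\emptyset$, then $\K(s_0)\neq\emptyset$ for all $0\leq s_0\leq s_1$.
\end{enumerate}
\end{lem}

\begin{proof}
$(1)$ Applying the definition to $e^{j\varphi}$, we obtain $A_j\in\A_p$ with
\[
 \tr(A_j\nabla^2\varphi)+j\langle A_j\nabla\varphi,\nabla\varphi\rangle\leq\partial_s\varphi .
\]
Any limit point of $A_j$ as $j\to\infty$ has the required properties.

$(2)$ Suppose that $\K(s_0)=\emptyset$. Since $\K$ is closed and $M$ is compact, there is a first time $s_2>s_0$ with $\K(s_2)\neq\emptyset$. The function $-s$ has a local maximum on $\K$ at each point of this slice, which contradicts \eqref{visc}.
\end{proof}

\section{Proof of the main theorem}

We begin with the topological step, in which curvature plays no role.

\begin{prop}\label{fiber}
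Every continuous map $f:M\to\R^m$ has an $m$-persistent fiber.
\end{prop}

\begin{proof}
Since $f$ is bounded, we may regard it as a map to a large flat $m$-torus $\mathbb T$, without changing its non-empty fibers. Choose smooth maps $f_j:M\to\mathbb T$ converging uniformly to $f$. Let $\Gamma_j,\Gamma\subset M\times\mathbb T$ be the graphs of $f_j$ and $f$. On $W:=M\times\mathbb T\times\R$, with points $(x,y,s)$, consider the metrics
\[
 g_j:=g_M+j\,(dy^2+ds^2).
\]
They have the same Levi-Civita connection, and hence the same Hessian, which we denote by $\Hess$.

\smallskip
\emph{Step 1: a Plateau problem.}
Consider the $(n+1)$-dimensional rectifiable chains $\Sigma$ modulo $2$ which are supported in $\{-1\leq s\leq j\}$ and have the boundary $\Gamma_j\times\{0,j\}$. One of them is $\Gamma_j\times[0,j]$. The functional
\begin{equation}\label{mass}
 \int_\Sigma e^{-js}\,d\mathcal H^{n+1}_{g_j}
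\end{equation}
is the mass for the metric $e^{-2js/(n+1)}g_j$. It therefore has a minimizer $\Sigma_j$ in this class, by the compactness theorem \cite[4.2.26]{Federer}. The map $s\mapsto\max\{s,0\}$ fixes the boundary and does not increase \eqref{mass}. So we may assume that the support $S_j$ of $\Sigma_j$ lies in $\{0\leq s\leq j\}$.

The set $S_j$ meets every level $\{s=s_0\}$ with $0\leq s_0\leq j$. Otherwise the part of $\Sigma_j$ below this level would have the boundary $\Gamma_j\times\{0\}$. Projecting to $M$, we would find that the fundamental class of $M$ modulo $2$ vanishes.

\smallskip
\emph{Step 2: the first variation} (cf.~\cite{White}).
Let $\varphi$ be smooth near a point $q\in S_j\setminus(\Gamma_j\times\{0\})$ with $s(q)<j$, and let $\varphi|_{S_j}$ have a local maximum at $q$. We claim that some $(n+1)$-plane $P\subset T_qW$ satisfies
\begin{equation}\label{plane}
 \tr_P\Hess\varphi\leq\partial_s\varphi,
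\end{equation}
where the trace is taken with respect to $g_j$.

We may assume that the maximum is strict and that $\varphi(q)=0$. Let $\chi$ be a smooth nondecreasing function which vanishes exactly on $(-\infty,-\varepsilon]$. Let $X$ be the $g_j$-gradient of $\varphi$, and let $\zeta$ be a cutoff function with small support which equals $1$ near $q$. For small $\varepsilon$, we have $\zeta=1$ near $S_j\cap\operatorname{supp}\zeta\cap\{\varphi\geq-\varepsilon\}$. The first variation of \eqref{mass} along $\zeta\chi(\varphi)X$ vanishes. Since $X(-js)=-\partial_s\varphi$, this reads
\[
 \int_{\Sigma_j\cap\operatorname{supp}\zeta}\Big\{\chi(\varphi)\big(\tr_P\Hess\varphi-\partial_s\varphi\big)+\chi'(\varphi)\,|X^P|^2\Big\}e^{-js}\,d\mathcal H^{n+1}_{g_j}=0.
\]
Here $P$ is the approximate tangent plane and $X^P$ is the component of $X$ in $P$. The set where $\chi(\varphi)>0$ has positive measure, because $q\in S_j$. Hence \eqref{plane} holds at some point of this set. Letting $\varepsilon\to0$ proves the claim.

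Write a $g_j$-orthonormal basis of $P$ as $(a_i,j^{-1/2}b_i)$, where $a_i\in TM$ and $b_i\in\R^{m+1}$. The operators $A:=\sum a_i\otimes a_i$ and $\sum b_i\otimes b_i$ are the diagonal blocks of an orthogonal projection of rank $n+1$. Thus $0\leq A\leq\mathrm{Id}$ and $\tr A\geq(n+1)-(m+1)$. So $A\in\A_{x(q)}$, and \eqref{plane} gives
\begin{equation}\label{approx}
 \tr(A\nabla^2\varphi)\leq\partial_s\varphi+Cj^{-1/2},
\end{equation}
where $C$ depends only on $n$ and on a bound for $|\Hess\varphi|_{g_1}$ at $q$.

\smallskip
\emph{Step 3: the limit.}
After passing to a subsequence, the sets $S_j$ converge in the sense of Kuratowski to a closed set $S\subset\{s\geq0\}$. This set meets every level $\{s=s_0\}$ with $s_0\geq0$. Suppose that $\varphi|_S$ has a local maximum at $q\notin\Gamma\times\{0\}$. After making the maximum strict, we find local maximum points $q_j\to q$ of $\varphi|_{S_j}$. Step 2 applies to them for large $j$. By \eqref{approx},
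\begin{equation}\label{limit}
 \tr(A\nabla^2\varphi)\leq\partial_s\varphi\quad\text{at $q$, for some }A\in\A_{x(q)}.
\end{equation}
Taking $\varphi=-s$, we see that $S\cap\{s=0\}\subset\Gamma\times\{0\}$.

For $y\in\mathbb T$, put $\K_y:=\{(x,s)\mid(x,y,s)\in S\}$. Then $\K_y(0)\subset f^{-1}(y)$. We check that $\K_y$ is an $m$-flow. Let $\varphi(x,s)$ have a strict local maximum on $\K_y$ at $(p,s_0)$, where $s_0>0$. As $i\to\infty$, the functions
\[
 (x,y',s)\mapsto\varphi(x,s)-i\,d(y',y)^2
\]
have local maxima on $S$ at points converging to $(p,y,s_0)$. The added term affects neither side of \eqref{limit}. Passing to the limit gives \eqref{visc}.

The sets $\{y\in\mathbb T\mid\K_y(s)\neq\emptyset\}$ are compact and non-empty. They decrease with $s$ by Lemma \ref{basic} $(2)$. For a point $y$ in their intersection, $f^{-1}(y)$ is $m$-persistent.
\end{proof}The next lemma is where the condition $C(m,\kappa)$ enters.

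\begin{lem}\label{dist}
Let $M$ satisfy $C(m,\kappa)$, and let $\K$ be an $m$-flow which is never empty. Then $u(x,s):=\frac12d(x,\K(s))^2$ is lower semicontinuous. Suppose that a smooth function $\varphi$ satisfies $\varphi\leq u$ near a point $(x,s)$ with $s>0$, with equality at $(x,s)$. Then at this point
\[
 |\nabla\varphi|^2=2u\qquad\text{and}\qquad\Delta\varphi-\partial_s\varphi\leq m+2\kappa u.
\]
\end{lem}

\begin{proof}
Lower semicontinuity holds because $\K$ is closed. Let $p\in\K(s)$ be a point nearest to $x$. Let $\gamma:[0,1]\to M$ be a minimal geodesic from $p$ to $x$, which is constant if $p=x$. We identify the tangent spaces along $\gamma$ by parallel transport. Put $v:=\dot\gamma$, and let $R(t)$ be the operator $R_v$ at $\gamma(t)$.

For a small vector field $J$ along $\gamma$, put
\[
 E(J):=\frac12\int_0^1\Big|\frac{d}{dt}\exp_{\gamma(t)}J(t)\Big|^2dt\ \geq\ \frac12\,d\big(\exp_pJ(0),\exp_xJ(1)\big)^2 .
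\]
The first and second variation formulas give
\begin{equation}\label{second}
 E(J)=u(x,s)+\langle v,J(1)-J(0)\rangle+\frac12\int_0^1\big(|J'|^2-\langle RJ,J\rangle\big)\,dt+O(\|J\|_{C^1}^3).
\end{equation}

First take $J(t)=tw$. Then $\varphi(\exp_xw,s)\leq u(\exp_xw,s)\leq E(J)$, with equality for $w=0$. By \eqref{second},
\begin{equation}\label{normal}
 \nabla\varphi=v\qquad\text{and}\qquad\nabla^2\varphi\leq\mathrm{Id}-\int_0^1t^2R(t)\,dt .
\end{equation}
In particular $|\nabla\varphi|^2=2u$.

Next let $\Pi$ be the orthogonal projection onto $v^\perp$, which is the identity if $v=0$. Put $J_w(t):=(1-t)w+t\,\Pi w$, and define a smooth function near $(p,s)$ by
\[
 \psi(\exp_pw,s'):=\varphi(\exp_x\Pi w,s')-E(J_w).
\]
If $(\exp_pw,s')\in\K$, then $\varphi(\exp_x\Pi w,s')\leq u(\exp_x\Pi w,s')\leq E(J_w)$. So $\psi|_{\K}$ has the local maximum $0$ at $(p,s)$. By \eqref{second}, at this point we have $\nabla\psi=v$, $\partial_s\psi=\partial_s\varphi$, and
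\[
 \nabla^2\psi(w,w)=\nabla^2\varphi(w,w)+\int_0^1\langle R(t)w,w\rangle\,dt\qquad\text{for }w\perp v.
\]
Lemma \ref{basic} $(1)$ gives $A\in\A_p$ with $Av=0$ and
\[
 \tr(A\nabla^2\varphi)+\int_0^1\tr(AR(t))\,dt\leq\partial_s\varphi .
\]
The operator $\mathrm{Id}-A$ is nonnegative and has trace at most $m$. Hence \eqref{normal} gives
\[
 \tr\big((\mathrm{Id}-A)\nabla^2\varphi\big)\leq m-\int_0^1t^2\tr\big((\mathrm{Id}-A)R(t)\big)\,dt .
\]
Adding the last two inequalities and using \eqref{curv}, we obtain
\[
 \Delta\varphi-\partial_s\varphi\leq m-\int_0^1\big\{(1-t^2)\tr(AR(t))+t^2\tr R(t)\big\}\,dt\leq m+\kappa|v|^2 .\qedhere
\]
\end{proof}

We now put
\[
 \beta(r):=\inf\{\mu(F_r)\mid F\subset M\text{ is $m$-persistent}\}.
\]
Every set $F_r$ contains a ball of radius $r$, so $\beta(r)>0$. We shall need no quantitative form of this positivity, and this is why $n$ does not enter the estimates. Let $\omega_m$ denote the volume of the unit ball of $\R^m$. Recall that
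\begin{equation}\label{omega}
 (4/m)^{m/2}\leq\omega_m\leq(2\pi e/m)^{m/2}.
\end{equation}

\begin{prop}\label{BG}
Let $M$ satisfy $C(m,\kappa)$. If $0<\rho\leq r$ and $5\kappa r^2\leq m$, then
\[
 \beta(\rho)\geq\Big(\frac{\rho}{4r}\Big)^m\beta(r).
\]
\end{prop}

\begin{proof}
Let $F$ be $m$-persistent, with flow $\K$, and let $u$ be as in Lemma \ref{dist}. We compare the heat flow on $M$ with a model on $\R^m$. Put
\[
 \rho':=\frac{19}{20}\rho,\qquad t=t(s):=\int_0^se^{-2\kappa\sigma}d\sigma,\qquad b=b(s):=\rho'e^{-\kappa s}.
\]
For $w\in\R^m$ and $s>0$, define
\[
 \eta(w,s)=H\big(\tfrac12|w|^2,s\big):=(4\pi t)^{-m/2}\int_{|z|\leq b}e^{-|w-z|^2/(4t)}\,dz .
\]
This is Mehler's formula for the solution of $\partial_s\eta=\sum_i(\partial_{w_i}^2\eta+\kappa w_i\partial_{w_i}\eta)$ whose initial value is the indicator of the ball of radius $\rho'$. In terms of $H(u,s)$, the equation is
\begin{equation}\label{model}
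 H_s=2uH_{uu}+(m+2\kappa u)H_u .
\end{equation}
With $a:=\sqrt{2u}$, the symmetry $z\mapsto-z$ gives
\begin{equation}\label{cosh}
 H(u,s)=(4\pi t)^{-m/2}\int_{|z|\leq b}e^{-(a^2+|z|^2)/(4t)}\cosh\frac{az_1}{2t}\,dz ,
\end{equation}
so $H$ extends smoothly to negative $u$. The divergence theorem, applied to the definition of $\eta$, gives
\[
 H_u=-(4\pi t)^{-m/2}e^{-(a^2+b^2)/(4t)}\int_{|z|=b}\frac{z_1}{ab}\sinh\frac{az_1}{2t}\,d\mathcal H^{m-1}(z).
\]
Thus $H_u<0$ for all $u\geq0$, including $u=0$.

Let $U(\cdot,s):=e^{s\Delta}1_{F_\rho}$. We claim that
\begin{equation}\label{comparison}
 H(u(x,s),s)\leq U(x,s)\qquad\text{for all }x\in M,\ s>0.
\end{equation}
For $T,\varepsilon>0$, the function
\[
 \Theta(x,s):=H(u(x,s),s)-U(x,s)-\frac{\varepsilon}{T-s}
\]
is upper semicontinuous on $M\times(0,T)$, and it tends to $-\infty$ as $s\to T$. Let $(x_i,s_i)\to(x,0)$. If $x\in F_\rho$, then $U(x_i,s_i)\to1$, while $H\leq1$. If $x\notin F_\rho$, then $\liminf d(x_i,\K(s_i))\geq\rho>\rho'$, so that $H(u(x_i,s_i),s_i)\to0$. In both cases $\limsup\Theta(x_i,s_i)\leq0$.

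Hence, if $\Theta$ is positive somewhere, it attains its maximum $c$ at a point of $M\times(0,T)$. Put $\Psi:=U+\varepsilon/(T-s)+c$. Since $H_u<0$, the equation $H(\varphi,s)=\Psi$ defines a smooth function $\varphi\leq u$ near this point, with equality at the point. There, Lemma \ref{dist} and \eqref{model} give
\[
 \frac{\varepsilon}{(T-s)^2}=\partial_s\Psi-\Delta\Psi
 =H_s-H_{uu}|\nabla\varphi|^2-H_u(\Delta\varphi-\partial_s\varphi)\leq0,
\]
a contradiction. So $\Theta\leq0$, and letting $\varepsilon\to0$ proves \eqref{comparison}.

Since $5\kappa r^2\leq m$, we can choose $s$ with $t(s)=r^2/m$. For this $s$ we have $e^{-2\kappa s}=1-2\kappa t\geq3/5$. On the $r$-neighbourhood of $\K(s)$, we get from \eqref{comparison}, \eqref{cosh}, \eqref{omega} and $b\leq r$ that
\[
 U\geq(4\pi t)^{-m/2}\,\omega_mb^m\,e^{-r^2/(2t)}\geq\Big(\frac{b}{\sqrt{\pi e}\,r}\Big)^m\geq\Big(\frac{\rho}{4r}\Big)^m .
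\]
The last inequality uses $(19/20)^2(3/5)>\pi e/16$. The heat flow preserves integrals, and $\K(s)$ is $m$-persistent. Therefore
\[
 \mu(F_\rho)=\int_MU(\cdot,s)\,d\mu\geq\Big(\frac{\rho}{4r}\Big)^m\mu\big(\K(s)_r\big)\geq\Big(\frac{\rho}{4r}\Big)^m\beta(r).
\]
Taking the infimum over $F$ proves the proposition.
\end{proof}

\begin{lem}\label{clash}
Let $M$ satisfy $C(m,\kappa)$. If \eqref{growth} holds for some $\theta$ and some $r>0$ with $20\kappa r^2\leq m$, then $\beta(2r)\geq\theta$.
\end{lem}

\begin{proof}
Applying \eqref{growth} to the sets $A=F_r$, we get $\beta(2r)\geq\min\{\theta,9^m\beta(r)\}$. On the other hand, Proposition \ref{BG} and $\beta(r)>0$ give $\beta(2r)\leq8^m\beta(r)<9^m\beta(r)$.
\end{proof}

\begin{proof}[Proof of Theorem $\ref{main}$]
Let $F$ be the fiber given by Proposition \ref{fiber}.

In the case $(1)$ we have $\Ric\geq0$. Lemmas \ref{growth2} and \ref{clash} give $\beta(18R)\geq e^{-m/4}/2$. The first assertion of Lemma \ref{growth2} then gives $\beta(20R)\geq\beta(19R)\geq1/2$.

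In the case $(2)$, the number $r=4m/\sqrt{\lambda_1}$ satisfies $20\kappa r^2\leq m$. Lemmas \ref{growth1} and \ref{clash} give $\beta(2r)\geq1/2$.

So in both cases $\mu(F_D)\geq\beta(D)\geq1/2$ and $5\kappa D^2\leq m$. The inequality \eqref{large} follows from the definition of $\alpha_M$, and \eqref{small} follows from Proposition \ref{BG}.
\end{proof}

\begin{proof}[Proof of Corollary $\ref{lip}$]
The image $f(M)$ is a compact metric space of dimension at most $m$. By the Menger--N\"obeling theorem \cite[Chapter V]{HW}, there is a topological embedding $\iota:f(M)\to\R^{2m+1}$. Apply Theorem \ref{main} to $\iota\circ f$. The resulting fiber is $F=f^{-1}(y)$ for some $y\in Y$, and $d(f(x),y)\leq d(x,F)$ for all $x\in M$. Both assertions follow from \eqref{large} and \eqref{GMineq}.
\end{proof}

\section{Applications and remarks}

We give four applications, and then discuss the sharpness of the results. The first application is a version in codimension $m$ of the inequality of P. Buser \cite{Buser}, whose dimension-free form is due to Ledoux \cite{LedouxBuser}.

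\begin{cor}\label{buser}
Let $M$ satisfy $C(m,\kappa)$ with $\lambda_1\geq320\,m\kappa$. Then every continuous map $M\to\R^m$ has a fiber $F$ whose lower Minkowski content satisfies
\[
 \liminf_{r\to0}\frac{\vol(F_r)}{\omega_mr^m}\geq\frac12\bigg(\frac1{133}\sqrt{\frac{\lambda_1}{m}}\bigg)^m\vol(M).
\]
\end{cor}

\begin{proof}
Combine \eqref{small} with \eqref{omega} and $32\sqrt{2\pi e}<133$.
\end{proof}

S. Y. Cheng \cite{Cheng} proved that $\lambda_1\diam(M)^2\leq2n(n+4)$ if $\Ric\geq0$. For flat tori this is, up to a constant factor, the transference theorem of W. Banaszczyk \cite{Banaszczyk}. The next corollary bounds the average distance in the same way, with $n$ replaced by the dimension that $M$ has at large scales. The \emph{Urysohn width} $\mathrm{UW}_m(M)$ is the infimum of $\sup_y\diam f^{-1}(y)$ over all continuous maps $f$ from $M$ to finite polyhedra of dimension at most $m$.

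\begin{cor}
If $M$ has nonnegative sectional curvature, then
\[
 \int_M\int_Md(x,x')\,d\mu(x)\,d\mu(x')\leq\mathrm{UW}_m(M)+\frac{54\,m}{\sqrt{\lambda_1}} .
\]
\end{cor}

\begin{proof}
Embed the polyhedron in $\R^{2m+1}$, and take the fiber $F$ of Theorem \ref{main}. By \eqref{large} and \eqref{GMineq}, we have $\int d(x,F)\,d\mu(x)\leq(16m+11)/\sqrt{\lambda_1}$. Now integrate $d(x,x')\leq d(x,F)+\diam F+d(x',F)$.
\end{proof}

Next we treat convex bodies, equipped with the normalized Lebesgue measure.

\begin{cor}
Let $\Omega\subset\R^n$ be a convex body with $\alpha_\Omega(R)<e^{-m}$. Then every continuous map $f:\Omega\to\R^m$ has a fiber whose closed $20R$-neighbourhood contains at least half of the volume of $\Omega$. One can take $R=4m/\sqrt{\lambda_1(\Omega)}$, where $\lambda_1(\Omega)$ is the first positive Neumann eigenvalue.
\end{cor}

\begin{proof}
Consider the boundary of the $\varepsilon$-neighbourhood of $\Omega\times\{0\}$ in $\R^n\times\R^2$. It contains $\Omega\times\mathbb S^1(\varepsilon)$. The remaining part has area $O(\varepsilon^2)$ and lies within intrinsic distance $O(\varepsilon)$ of this product. Let $M_\varepsilon$ be a sufficiently close smooth convex approximation of this boundary. It has nonnegative sectional curvature. The nearest point projection $\pi_\varepsilon:M_\varepsilon\to\Omega$ is $1$-Lipschitz and changes intrinsic distances by $O(\varepsilon)$. Moreover, $(\pi_\varepsilon)_*\mu_{M_\varepsilon}\to\mu_\Omega$ weakly.

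For small $\varepsilon$ we have $\alpha_{M_\varepsilon}(R)\leq e^{-m}$. Otherwise, taking Hausdorff limits, we would find closed subsets of $\Omega$ of measures at least $1/2$ and $e^{-m}$ at distance at least $R$. Theorem \ref{main} $(1)$, applied to $f\circ\pi_\varepsilon$, gives fibers over points $y_\varepsilon$. Along a subsequence $y_\varepsilon\to y$, and $f^{-1}(y_\varepsilon)$ eventually lies in any neighbourhood of $f^{-1}(y)$. By weak convergence, $f^{-1}(y)$ has the required property. The last assertion holds because \eqref{GMineq} is also valid for $\Omega$.
\end{proof}

The waists of rectangular tori were studied in \cite{AHK}. For an arbitrary flat torus, our method determines the waist at small radii up to a factor depending only on $m$.

\begin{cor}
Let $M=\R^n/\Lambda$ be a flat torus and let $m\leq n$. Denote by $\ell_1\leq\dots\leq\ell_n$ the successive minima of the dual lattice $\Lambda^*$. Then every continuous map $M\to\R^m$ has a fiber $F$ with
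\[
 \mu(F_r)\geq\frac12\Big(\frac{r}{31m}\Big)^m\ell_1\cdots\ell_m\qquad\text{for all }0<r\leq m/\ell_m .
\]
Conversely, there is a smooth map all of whose fibers satisfy $\mu(F_r)\leq(4r)^m\ell_1\cdots\ell_m$.
\end{cor}

\begin{proof}
Let $k$ be the number of vectors in $\Lambda^*$ of length less than $\ell_m$. They span a subspace of dimension $d<m$, in which the successive minima are $\ell_1,\dots,\ell_d$. By M. Henk's theorem \cite{Henk}, a lattice of rank $d\geq1$ with these minima has at most $2^{d-1}\prod_{i\leq d}(2\ell/\ell_i+1)$ points of length at most $\ell$. Hence $k\leq\prod_{i\leq m}(6\ell_m/\ell_i)$.

The Fourier coefficients of a function $g$ satisfy $|\hat g(w)|^2\leq\mu(\{g\neq0\})\int g^2d\mu$. Thus \eqref{FK} holds with $\lambda=4\pi^2\ell_m^2$ and $\theta=1/(2k)$. Lemmas \ref{growth1} and \ref{clash} give $\beta(4m/(\pi\ell_m))\geq1/(2k)$. The lower bound now follows from Propositions \ref{fiber} and \ref{BG}, since $96/\pi<31$.

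For the converse, take linearly independent $w_i\in\Lambda^*$ with $|w_i|=\ell_i$, and consider the map $x\mapsto(\cos2\pi\langle w_i,x\rangle)_{i\leq m}$. The variables $\langle w_i,x\rangle$ are independent and uniform modulo $1$. On $F_r$, the $i$-th of them lies within $r\ell_i$ of one of two values.
\end{proof}

\begin{rem}\label{sharp}
We show that the orders in Theorem \ref{main} and Corollaries \ref{lip} and \ref{buser} are optimal. Let $m\geq2$ and put $\ell:=\omega_m^{-1/m}$, so that $\ell^2\geq m/(2\pi e)$. By Siegel's mean value theorem \cite{Siegel}, a random lattice of covolume one in $\R^m$ has on average one non-zero point of length less than $\ell$. Such points come in pairs, and with positive probability there are several pairs. So the probability that there is one is less than $1/2$. The dual lattice has the same distribution. Hence there is a lattice $\Lambda$ of covolume one such that neither $\Lambda$ nor $\Lambda^*$ has a non-zero point of length less than $\ell$.

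The torus $T:=\R^m/\Lambda$ satisfies $\sqrt{\lambda_1}\geq2\pi\ell$. Every ball of radius $r$ in $T$ therefore has measure at most
\[
 (r/\ell)^m\leq\big(e\sqrt{\lambda_1}\,r/m\big)^m .
\]
So the identity map of $T$ does not concentrate at any scale $o(m/\sqrt{\lambda_1})$. Taking cosines of angular coordinates gives a map $T\to\R^m$ whose fibers have at most $2^m$ points. They satisfy
\[
 \mu(F_r)\leq\big(2e\sqrt{\lambda_1}\,r/m\big)^m,
\]
while \eqref{small} gives the lower bound $\frac12(\sqrt{\lambda_1}\,r/(32m))^m$. Products of $T$ with small tori give such examples in every dimension $n\geq m$.

Now rescale $T$ so that $\lambda_1=16m^2$. Then $\diam T\leq1$ by Cheng's inequality, and \eqref{GMineq} gives $\alpha_T(r)\leq e^{-mr^p}$ for every $p\geq1$. Balls of radius $1/30$ have measure less than $1/2$. Thus the order $(m/c)^{1/p}$ in Corollary \ref{lip} $(2)$ is optimal for every $p\geq1$. Likewise, $e^{-m}$ cannot be replaced by $e^{-o(m)}$ in Theorem \ref{main} $(1)$, whatever constant replaces $20$.
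\end{rem}

\begin{rem}\label{cat}
We compare Corollary \ref{lip} with \eqref{gromov} and \cite{Funano}. Those results give the better radius $\sqrt{m/\lambda_1}$ and need no assumption on the curvature of the source. However, that radius fails for singular targets of nonpositive curvature, even when the source is flat. To see this we use a cone, as T. Kondo \cite{Kondo} did for expander graphs.

Rescale the torus $\R^m/\Lambda$ of Remark \ref{sharp} by the factor $2\pi/\ell$. The resulting torus $T'$ has $\sqrt{\lambda_1}\geq m/(2\pi e)$, and it has no closed geodesic shorter than $2\pi$. It is therefore CAT(1), and the Euclidean cone $Y$ over it is a CAT(0) space of dimension $m+1$ \cite[II.4.16 and II.3.14]{BH}. The inclusion $f$ of $T'$ as the unit sphere of $Y$ is $1$-Lipschitz. The preimage of any open unit ball of $Y$ is contained in a ball of radius $\pi$ in $T'$, which has measure at most $2^{-m}$. Hence
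\[
 \mu(\{x\in T'\mid d(f(x),y)\geq1\})\geq1-2^{-m}\qquad\text{for every }y\in Y,
\]
whereas $(m+1)/\lambda_1=O(1/m)$.
\end{rem}

\begin{rem}\label{need}
The relation between $\lambda_1$ and $\kappa$ in Theorem \ref{main} $(2)$ cannot be omitted. There are closed orientable hyperbolic surfaces of arbitrarily large area with $\lambda_1$ bounded away from zero \cite{BBD}. Balls of a fixed radius in them have measure tending to zero. So their identity maps do not concentrate, and their embeddings in $\R^3$ have no large fiber.

For $m\geq2$ our proof uses more than a bound on the Ricci curvature, through the second inequality of \eqref{curv}. We do not know whether Corollary \ref{lip}, which concerns only Lipschitz maps, remains true under the sole assumption $\Ric\geq0$.
\end{rem}

\end{document}
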